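# A distribution-free approach to identify and estimate the random-slope joint model from one longitudinal observation at the event time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the basic linear mixed joint model, each subject follows a straight line with random intercept and slope, and the current value enters a Cox hazard. We ask what can be learned when a subject is measured only at its event, while both the baseline hazard and the random-effects distribution are unspecified. For a scalar covariate with bounded random effects we give the complete answer. The coefficient, the baseline hazard and the random-effects distribution are identified from an arbitrarily short follow-up whenever the population contains at least four different lines. Three lines are not enough, and we list every exception. A version for vector covariates is also proved. Finally, we construct an explicit estimating equation for the coefficient. With a suitable weight its root is $\sqrt n$-consistent and asymptotically normal, unless the baseline belongs to a one-parameter family. Inside that family there is an example where no estimator can beat $n^{-1/6}$.

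## 1 Introduction

The basic linear mixed joint model of longitudinal and event-time data is

$$\lambda(t,Z(t))=\lambda_0(t)\exp\big(b^\top Z(t)\big),\qquad Z(t)=A+Bt,\qquad (A,B)\sim F,\tag{1.1}$$

where $\lambda$ is the hazard of the event time $T$, $\lambda_0$ is an unspecified baseline and $Z(t)\in\mathbb R^p$. Methods for (1.1) differ mainly in what they assume about $F$.

When $B=0$, (1.1) is the model of Cox (1972). When $F$ is normal, it is the model of Wulfsohn and Tsiatis (1997). The likelihood theory of Zeng and Cai (2005) for this case assumes that some subjects have more measurements than random effects. When $F$ is unspecified, Song et al. (2002) approximate it by a smooth family, and Tsiatis and Davidian (2001) eliminate it by a conditional score. The conditional score fits a line to each subject's own record, so it needs at least two measurements.

Zheng et al. (2018) draw attention to medical-cost and loan data that contain no such record. With follow-up ending at time $\tau$, their input becomes

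$$\{(\Delta_i,\ \Delta_iT_i,\ \Delta_iZ_{T_i}):i=1,\dots,n\},\qquad \Delta_i=I(T_i\le\tau),\quad Z_{T_i}=Z_i(T_i).\tag{1.2}$$

Their identifiability statement, like the earlier one of Zhang et al. (2018), concerns parametric dynamics. It also prescribes the value $\lambda_0(0)$, and it requires a fully supported initial density none of whose non-trivial exponential tilts has mass one. These conditions are used to read $b$ off the events at time zero.

We ask whether straightness of the trajectories can replace all of these assumptions. The obstacle is that drift and selection look alike. If later events carry larger values, either subjects drift upwards or those with small values are removed first. Indeed, the covariate distribution at an event is an exponential tilt of that in the risk set (Xu and O'Quigley, 2000). Every trial coefficient therefore yields risk sets that fit (1.2) exactly. It can be rejected only if no population of lines produces those risk sets.

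For bounded random effects we show that every wrong coefficient is rejected, except in explicit populations of at most three lines. The baseline may be as smooth or as rough as one likes, the follow-up may be arbitrarily short, and the competing model is unrestricted. We also show that $b$ can usually be estimated at the parametric rate.

Two other lines of work are close. If the measurement time is independent of $(A,B)$, the data are a Radon transform of $F$ (Beran et al., 1996). Here the transform carries an unknown weight, as in the identification problem of emission tomography (Natterer, 1981; Solmon, 1995; Stefanov, 2014). Those results concern a different transform and do not apply to (1.1), but the idea of finding an unknown weight from consistency conditions comes from there.

Section 2 specifies the model and the estimator. Section 3 states the theorems, Section 4 gives closed-form examples, and Section 5 discusses limitations. The proofs are in the Appendix.

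## 2 Model Specification & Estimation

### 2.1 Model specification

A *setup* is a triple $\Omega=(b,\lambda_0,F)$ with $\lambda_0\ge0$ integrable on $[0,\tau]$. Identities involving $\lambda_0$ are understood almost everywhere. We identify a point $(a,v)$ with the line $a+vt$ and write

$$H_t(a,v)=\int_0^t\lambda_0(s)e^{b^\top(a+vs)}ds,\qquad \langle\phi\rangle_t=\int\phi(t,a+vt,v)\,e^{-H_t(a,v)}dF(a,v).$$

Thus $\langle\phi\rangle_t=\mathrm E\{\phi(t,Z(t),B);T>t\}$, and $S(t)=\langle1\rangle_t$ is the survival function. Put $u_t(dz)=\Pr(Z(t)\in dz,\,T>t)$. Then

$$\Pr(T\in dt,\ Z_T\in dz)=\lambda(t,z)\,u_t(dz)\,dt.\tag{2.1}$$

For boundedly supported $F$ and smooth $\phi(t,z,v)$,

$$\frac d{dt}\langle\phi\rangle=\langle\partial_t\phi+v^\top\nabla_z\phi-\lambda\phi\rangle.\tag{2.2}$$

Dots denote time derivatives. Primes mark a second setup and never denote derivatives.

**Definition 2.1.** Two setups are *equivalent* if they give the same distribution to (1.2).

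**Remark 2.2.** Three variants reduce to this setting for the purpose of identification.

1. Independent censoring that reaches $\tau$ with positive probability still determines (2.1) (Huang and Louis, 1998).
2. A trajectory $A+B\varphi(t)$, with $\varphi$ known, smooth, $\dot\varphi>0$ and $\varphi(0)=0$, is linear in the time scale $\varphi$.
3. Among boundedly supported $F$, an independent $N(0,\Sigma)$ error may be added to $Z_T$, with $\Sigma$ unknown. The log Laplace transform of the recorded value is $\theta^\top\Sigma\theta/2+O(|\theta|)$, which identifies $\Sigma$. Deconvolution then gives (2.1).

### 2.2 The slope balance

Let $p=1$ and let $\lambda_0$ be smooth and positive. Define the observable function $M$ by $M(t,\theta)\,dt=\mathrm E\{e^{\theta Z_T};T\in dt\}$, and let $M_\theta=\partial_\theta M$. For a trial coefficient $\beta$ put

$$X_\beta(t)=S(t)\frac{M_\theta(t,-\beta)}{M(t,-\beta)},$$

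$$W_\beta(t)=\frac1\beta\left\{\dot M(t,0)-M(t,0)\frac{\dot M(t,-\beta)}{M(t,-\beta)}+\frac{M(t,\beta)M(t,-\beta)-M(t,0)^2}{S(t)}\right\}.$$

The braces vanish at $\beta=0$, where $W_\beta$ is defined by continuity.

By (2.1), $M(t,\theta)=\lambda_0\langle e^{(\theta+b)z}\rangle$. Substituting this and using (2.2) gives $X_b=\langle z\rangle$ and $W_b=\langle\lambda v\rangle$, the case $b=0$ following by continuity in $b$. By (2.2) again,

$$\dot X_b+M_\theta(t,0)=\langle v\rangle,\qquad \frac d{dt}\langle v\rangle=-W_b.$$

No slope is ever observed. Yet the true coefficient reveals both the total slope of the risk set and the rate at which events remove it, and the two must balance. Hence, for any weight $\psi\in C_c^\infty(0,\tau)$, the function

$$\Psi(\beta)=\int_0^\tau\big\{\ddot\psi(t)X_\beta(t)-\dot\psi(t)M_\theta(t,0)+\psi(t)W_\beta(t)\big\}dt\tag{2.3}$$

vanishes at $\beta=b$.

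### 2.3 Estimation procedure

Let $\Theta_K$ be the set of setups with $|b|\le K$, $\lambda_0\le K$ and $F$ supported in $[-K,K]^2$.

**Step 1.** Let $m_{jk}(\Omega)=\mathrm E_\Omega(\Delta T^jZ_T^k)$, with sample version $\hat m_{jk}$. Choose $(\check b,\check\lambda_0,\check F)\in\Theta_K$ to minimize
$$\sum_{j,k\ge0}2^{-j-k}\min\{1,|\hat m_{jk}-m_{jk}(\Omega)|\}.$$

**Step 2.** Form $\hat\Psi$ by inserting in (2.3) the empirical survival function $\hat S$ and the kernel estimator
$$\hat M(t,\theta)=\frac1{nh}\sum_{i=1}^n\Delta_ie^{\theta Z_{T_i}}\,\omega\Big(\frac{t-T_i}h\Big).$$
Let $\hat b$ be the zero of $\hat\Psi$ in $[-K-1,K+1]$ nearest to $\check b$, or $\check b$ if there is none.

**Step 3.** Estimate $\Lambda_0(t)=\int_0^t\lambda_0$ by
$$\hat\Lambda_0(t)=\frac1n\sum_{i:\,T_i\le t}\frac{e^{-\hat bZ_{T_i}}}{\hat S(T_i-)}.$$

Step 1 serves only to select a root. Steps 2 and 3 do not involve $F$.

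## 3 Identifiability & Asymptotic Property

The following conditions concern the true setup $\Omega$.

**C1.** $F$ has bounded support, and $\lambda_0>0$ on $[0,\tau]$.

**C2.** There is no $\xi\ne0$ for which $\xi^\top A$ and $\xi^\top B$ are both almost surely constant.

**C3.** The support of $B$ is not covered by three proper affine subspaces of its affine hull.

**C4.** $p=1$, $\Omega\in\Theta_K$, and $F$ has at least four support points.

**C5.** $\lambda_0$ is $C^3$ and strictly positive on $[0,\tau]$, and $h=n^{-1/5}$. The kernel $\omega$ is $C^2$ with compact support, integral one, and vanishing first and second moments.

**C6.** $\partial_\beta\Psi(b)\ne0$.

Condition C2 is necessary, because a deterministic component of $Z$ can be absorbed into $\lambda_0$. For $p=1$ it says that there are at least two lines. Condition C3 holds if $B$ is constant or has a density on its affine hull, so time-invariant covariates may be mixed with moving ones.

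**Theorem 3.1.** *Let $p=1$ and assume C1 and C2. An equivalent setup with the same coefficient $b$ coincides with $\Omega$. An equivalent setup with coefficient $b'\neq b$ exists if and only if one of the following holds.*

*(a) $F$ is carried by two lines $z_1,z_2$ with weights $w_1,w_2$, and for some $k\in(0,w_1)$ the surviving masses $u_i(t)=w_ie^{-H_t(z_i)}$ satisfy*
$$\frac{1+k/u_2(t)}{1-k/u_1(t)}=e^{(b-b')\{z_2(t)-z_1(t)\}},\qquad0\le t\le\tau.\tag{3.1}$$
*Given $F$, $b$ and $b'$, exactly one baseline has this property if the lines meet at a negative time. Otherwise none has.*

*(b) $b'=-b$, and for some $d,t_0>0$, $F$ is carried by three lines $z_0$ and $z_\pm=z_0\pm d(t+t_0)/b$, with weights satisfying $w_-=e^{2dt_0}w_+$, and*
$$\lambda_0(t)=\frac{d\,e^{-bz_0(t)}}{\sinh\{d(t+t_0)\}}.$$

*In particular, $(b,\lambda_0,F)$ is identified whenever $F$ has at least four support points.*

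**Theorem 3.2.** *Let $p\ge1$ and assume C1–C3. Every equivalent setup has the same $b$, the same $\lambda_0$ and the same distribution of $(b^\top A,b^\top B)$.*

**Theorem 3.3.** *Under C1 and C4, almost surely $\check b\to b$, $\int_0^t\check\lambda_0\to\Lambda_0(t)$ uniformly on $[0,\tau]$, and $\check F\to F$ weakly. If C5 and C6 also hold, then $\sqrt n(\hat b-b,\ \hat\Lambda_0-\Lambda_0)$ converges weakly to a centred Gaussian element of $\mathbb R\times\ell^\infty[0,\tau]$.*

To examine C6, write $\partial_\beta\Psi(b)=\int\psi\,\Gamma$, where $\Gamma=\partial_\beta(\ddot X_\beta+W_\beta)|_{\beta=b}$. Unless $\Gamma\equiv0$, C6 holds for every $\psi$ outside a hyperplane.

**Theorem 3.4.** *(i) Fix $b$ and a boundedly supported $F$ on $\mathbb R^2$ with nonsingular covariance matrix. For each value of $\lambda_0(0)$, at most one baseline satisfying C5 has $\Gamma\equiv0$. If any baseline satisfying C5 is multiplied by a sufficiently small positive constant, then $\Gamma<0$ on $[0,\tau]$.*

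*(ii) Let $F$ be uniform on the unit disc, let $dF_\epsilon=\{1+\epsilon(v-a)\}dF$, and let*
$$\lambda_*(t)=(1+t^2)^{-3/2}\big(1+t\sqrt{1+t^2}+\operatorname{arsinh}t\big).$$
*If $\epsilon=o(n^{-1/6})$, the total variation distance between the laws of the sample (1.2) under $(\epsilon,\lambda_*,F_\epsilon)$ and $(-\epsilon,\lambda_*,F_{-\epsilon})$ tends to zero.*

Thus near the setup in (ii), no estimator of $b$ converges uniformly faster than $n^{-1/6}$. This rate is familiar from parametric models with singular information (Rotnitzky et al., 2000).

**Remark 3.5.** The identification proof first shows that two setups which agree for a moment can be made to agree forever. Equivalence forces the baselines to solve an analytic differential equation, whose solution can neither reach zero nor explode. The continuation is only a device, and no data after $\tau$ are used. At large times, lines with different slopes separate. Comparing their survival in the two setups then leaves room for at most three slopes.

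## 4 Examples

All three examples are exact.

**Example 4.1.** Take the lines $z_1=0$ and $z_2=t+\log2$ with weights $2/3$ and $1/3$. Let $b=1$ and $\lambda_0(t)=1/(2e^t-1)$. Then $u_2=1/\{3(2e^t-1)\}$ and $u_1=u_2+1/3$, so events occur on both lines at the same rate. The same data arise from $b'=0$ with equal weights, and from $b'=-1$ with the weights exchanged.

**Example 4.2.** Let $s=t+\frac12\log2$. Take the lines $s,0,-s$ with weights $1/4,1/4,1/2$, and let $b=1$ and $\lambda_0=1/\sinh s$. Then $u_+=1/\{4(2e^{2t}-1)\}$ and $u_-=u_++1/4$. The distribution of $(T,Z_T)$ is symmetric in $Z_T$, so even unlimited follow-up does not reveal the sign of $b$.

**Example 4.3.** Boundedness cannot simply be dropped. Let $B>0$ have any distribution. Given $B$, let $G=e^A/B$ be gamma distributed with shape $1/B$ and unit rate. Take $b=1$ and $\lambda_0\equiv1$, so that $H_t=G(e^{Bt}-1)$.

The usual gamma frailty calculation (Vaupel et al., 1979) gives $\Pr(T>t\mid B)=e^{-t}$. Given $B$ and $T$, the variable $e^{Z_T}/B=Ge^{BT}$ is gamma with shape $1+1/B$ and unit rate. Hence $Z_T$ is independent of $T$. Every subject deteriorates and the covariate drives the hazard, yet the data are those of a motionless covariate with no effect.

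## 5 Discussion

For bounded random effects, one measurement at the event separates drift from selection as soon as there are four lines. No parametric family, normalization of the baseline or auxiliary covariate is needed.

The results have limits. They do not cover unbounded random effects, including normal ones, and Example 4.3 shows that a classification there must contain further exceptions. The estimator is developed only for $p=1$. We do not claim that it is efficient, and we have not studied it in finite samples. The bound $n^{-1/6}$ is not matched by an upper bound. Curved trajectories remain open, because the positivity step in Lemma A.2 uses zero acceleration.

## Appendix A Proof of Theorem 3.1 & 3.2

Let $\Omega$ satisfy C1 and C2, let $\Omega'$ be equivalent to it, and put $\delta=b-b'$. Constants $C$ do not depend on $t$, and $x_+=\max(x,0)$. We need three lemmas.

**Lemma A.1.** *$F'$ has bounded support. For all $t\in[0,\tau]$,*
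$$u_t'(dz)=r_t(z)\,u_t(dz),\qquad r_t(z)=c(t)e^{\delta^\top z},\qquad c(t)=\frac{\langle1\rangle_t}{\langle e^{\delta^\top z}\rangle_t},\tag{A.1}$$
*and $\lambda_0'=\lambda_0/c$. If $\delta=0$, then $\lambda_0'=\lambda_0$, and for $p=1$ also $F'=F$.*

**Lemma A.2.** *Let $\delta\ne0$. The two baselines have versions that extend to positive real-analytic functions on $(0,\infty)$, for which (A.1) and $\lambda_0'=\lambda_0/c$ hold at every $t>0$. The slope $B$ has the same support $\mathcal V$ under $F$ and $F'$, and $\delta^\top v$ is not constant on $\mathcal V$.*

**Lemma A.3.** *Let $\delta\ne0$. For the extended baselines put $\sigma=\sup\{\theta:\int_0^\infty e^{\theta s}\lambda_0(s)ds<\infty\}$, and define $\sigma'$ likewise. Both are finite. With $x(v)=b^\top v-\sigma$ and $y(v)=b'^\top v-\sigma'$, every $v\in\mathcal V$ satisfies*
$$x=y,\qquad\text{or}\qquad x=0>y,\qquad\text{or}\qquad y=0>x.\tag{A.2}$$
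*None of $x$, $y$ and $x-y$ vanishes identically on $\mathcal V$.*

### A.1 Proof of Lemma A.1

By (2.1), $\lambda_0e^{b^\top z}u_t=\lambda_0'e^{b'^\top z}u_t'$ for almost every $t$. Hence $\lambda_0'>0$, and $u_t,u_t'$ have the same support. Survival probabilities are positive, so this is also the support of $A+Bt$ under $F$ and under $F'$. Using two values of $t$ shows that $F'$ has bounded support.

Both $u_t$ and $u_t'$ have mass $S(t)$, so $\lambda_0/\lambda_0'=c$. This gives (A.1) for almost every $t$, and then for every $t$ by continuity.

If $\delta=0$, then $c=1$. For $p=1$ put
$$L_j(t,\theta)=\langle v^je^{\theta z}\rangle_t-\langle v^je^{\theta z}\rangle_t'.$$
Then $L_0\equiv0$, and (2.2) gives
$$\dot L_j(t,\theta)=\theta L_{j+1}(t,\theta)-\lambda_0(t)L_j(t,\theta+b).$$
By induction and continuity, every $L_j$ vanishes. At $t=0$ this says that $F$ and $F'$ have the same moments, so $F=F'$. ∎

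### A.2 Proof of Lemma A.2

**Step 1: an equation for the baseline.** By (A.1), $\langle r\rangle=\langle1/r\rangle'=S$. Put $\kappa=\dot c/c$. Differentiating both identities by (2.2) gives
$$\kappa S+\langle r\,\delta^\top v\rangle-\langle\lambda r\rangle=-\langle\lambda\rangle,\qquad-\kappa S-\langle\delta^\top v/r\rangle'-\langle\lambda'/r\rangle'=-\langle\lambda\rangle.$$
Since $\lambda'=\lambda/r$, we have $\langle\lambda'/r\rangle'=\langle\lambda'\rangle=\langle\lambda/r\rangle$. Adding the two equations yields
$$N=\lambda_0D,\qquad N=\langle r\,\delta^\top v\rangle-\langle\delta^\top v/r\rangle',\qquad D=\big\langle e^{b^\top z}(r-1)^2/r\big\rangle.\tag{A.3}$$

Here $D>0$ unless $\delta^\top Z(t)$ is $F$-almost surely constant. By C2, that happens for at most one real $t$. Let $t_1$ be this time if it exists and is positive, and let $t_1=\infty$ otherwise. Temporarily decrease $\tau$ so that $\tau<t_1$.

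The variable $\delta^\top B$ cannot be constant under both $F$ and $F'$. If it were, the two constants would agree, because $\delta^\top Z(t)$ has the same compact support in both setups for $t\le\tau$. Then $N=0$, contradicting (A.3).

**Step 2: continuation.** Let $\mathcal K$ be a compact set containing both supports. The quantities $c,N,D$ are real-analytic functions of $(t,H,H')\in(0,t_1)\times C(\mathcal K)^2$. By (A.3), on $(0,\tau)$ the cumulative hazards solve
$$\dot H(a,v)=\frac ND\,e^{b^\top(a+vt)},\qquad\dot H'(a,v)=\frac N{cD}\,e^{b'^\top(a+vt)}.$$

An ordinary differential equation in a Banach space with analytic right side has unique local solutions, and they are analytic in $t$ (Dieudonné, 1960, Chapter X). Extend our solution to its maximal interval $(0,t^*)$, where $t^*\le t_1$. On this interval define $\lambda_0=N/D$ and $\lambda_0'=\lambda_0/c$.

For each $\theta$, the function $\langle e^{\theta^\top z}\rangle_t'-\langle re^{\theta^\top z}\rangle_t$ is analytic in $t$ and vanishes on $(0,\tau)$. Hence (A.1) holds on $(0,t^*)$.

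**Step 3: the baseline stays positive.** By (A.1),
$$\frac NS=\frac{\langle\delta^\top v\,e^{\delta^\top z}\rangle}{\langle e^{\delta^\top z}\rangle}-\frac{\langle\delta^\top v\,e^{-\delta^\top z}\rangle'}{\langle e^{-\delta^\top z}\rangle'}.$$
At a zero of $\lambda_0$ we have $\dot H=\dot H'=0$. The derivative of the right side is then the sum of the variances of $\delta^\top v$ under the two probability measures proportional to $e^{\delta^\top z-H}dF$ and $e^{-\delta^\top z-H'}dF'$. This sum is positive by Step 1.

Thus $\dot\lambda_0>0$ at every zero of $\lambda_0$. A first zero after a point of positivity is therefore impossible. Points of positivity accumulate at $0$, so $\lambda_0>0$ and $N>0$ on $(0,t^*)$.

**Step 4: there is no finite endpoint.** Suppose $t^*<\infty$. The function $1/c$ is an average of $e^{\delta^\top z}$, so $\log c$ is bounded on $(0,t^*)$. The supports of $Z(t)$ agree in the two setups for $t<t^*$, and hence also at $t^*$. We claim that $\delta^\top Z(t^*)$ is constant on this common support.

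If $\Lambda_0(t^*)<\infty$, then $(H,H')$ converges as $t\uparrow t^*$. Maximality forces $t^*=t_1$, which is the claim.

If $\Lambda_0(t^*)=\infty$, then also $\Lambda_0'(t^*)=\infty$. As $t\uparrow t^*$, uniformly on $\mathcal K$,
$$H_t(a,v)=\{1+o(1)\}\,e^{b^\top(a+vt^*)}\Lambda_0(t).$$
Let $z$ be in the common support, and let $\mathcal O$ be the ball of radius $\epsilon$ about $z$. For $t$ close to $t^*$,
$$-\log u_t(\mathcal O)=e^{b^\top z+O(\epsilon)}\Lambda_0(t),\qquad-\log u_t'(\mathcal O)=e^{b'^\top z+O(\epsilon)}\Lambda_0'(t).$$
By (A.1) these two quantities differ by a bounded amount. Since $\epsilon$ is arbitrary, $\Lambda_0'(t)/\Lambda_0(t)\to e^{\delta^\top z}$. The limit cannot depend on $z$, which proves the claim.

Call the constant $k_0$. On both supports, $(t^*-t)\delta^\top v=k_0-\delta^\top(a+vt)$. Using (A.1) and $\langle r-1\rangle=0$, we get
$$(t^*-t)N=\langle(k_0-\delta^\top z)(r-1)\rangle=-\langle(r-1)\log r\rangle\le0.$$
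This contradicts Step 3. Hence $t^*=t_1=\infty$, and the argument applies with the original $\tau$.

Finally, $Z(t)/t$ has the same support in both setups for every $t$. Letting $t\to\infty$ shows that the supports of $B$ agree. By Step 1, $\delta^\top v$ is not constant on them. ∎

### A.3 Proof of Lemma A.3

Put $J(t,\theta)=\int_0^te^{\theta s}\lambda_0(s)ds$, so that $H_t(a,v)=e^{b^\top a}J(t,b^\top v)$. We use
$$J(t,\theta+\alpha)\le e^{\alpha_+t}J(t,\theta),\qquad|\log c(t)|\le C(1+t).\tag{A.4}$$
The second bound holds because $1/c$ is an average of $e^{\delta^\top z}$. The conclusions of Lemma A.2 are symmetric in the two setups, so their roles may be exchanged below.

**Step 1: comparison along a slope.** Fix $v\in\mathcal V$ and $\epsilon>0$. Choose $\eta>0$ with $3\eta(|b|+|b'|)\le\epsilon$, and let $\mathcal O_t$ be the closed ball of radius $2\eta t$ about $vt$. Intercepts are bounded, so for large $t$,
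$$|B-v|\le\eta\ \Longrightarrow\ Z(t)\in\mathcal O_t\ \Longrightarrow\ |B-v|\le3\eta.$$
The first event has positive probability. Therefore
$$C^{-1}e^{-CJ(t,\,b^\top v+\epsilon)}\le u_t(\mathcal O_t)\le e^{-J(t,\,b^\top v-\epsilon)/C},\tag{A.5}$$
and likewise for $\Omega'$. By (A.1),
$$\Big|\log\frac{u_t'(\mathcal O_t)}{u_t(\mathcal O_t)}-\log c(t)-t\,\delta^\top v\Big|\le\epsilon t.\tag{A.6}$$
Combining (A.4)–(A.6) gives, for large $t$,
$$J(t,b^\top v-\epsilon)\le C\{J'(t,b'^\top v+\epsilon)+t\},\tag{A.7}$$
and the same inequality with the setups exchanged.

**Step 2: $\sigma,\sigma'>-\infty$.** Choose $v_1,v_2\in\mathcal V$ such that $\alpha=b^\top(v_2-v_1)$ exceeds $\alpha'=b'^\top(v_2-v_1)$. If $\alpha\le0$, exchange both the setups and the two slopes. We may thus assume $\alpha>\alpha'_+$.

Put $g(t)=1+J(t,b^\top v_1)$, and take $\epsilon$ so small that $\gamma=\alpha'_++4\epsilon<\alpha$. Apply (A.7) at $v_2$ and its exchanged version at $v_1$, and use (A.4) for the shifts:
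$$J(t,b^\top v_2)\le Ce^{\epsilon t}\{J'(t,b'^\top v_2+\epsilon)+t\}\le Ce^{(\alpha'_++3\epsilon)t}\{J'(t,b'^\top v_1-\epsilon)+t\}\le Ce^{\gamma t}g(t).$$
For $q\in(\gamma/\alpha,1)$, the left side is at least $e^{\alpha qt}\{g(t)-g(qt)\}$. Hence $g(t)\le2g(qt)$ for large $t$, and $g$ grows at most polynomially. This gives $\sigma\ge b^\top v_1$.

By (A.4) and $\lambda_0'=\lambda_0/c$, also $\sigma'>-\infty$. For the same reason, $\sigma=\infty$ if and only if $\sigma'=\infty$.

**Step 3: the three possibilities.** We have
$$\limsup_{t\to\infty}t^{-1}\log\{1+J(t,\theta)\}=(\theta-\sigma)_+.$$
The upper bound follows from (A.4). For the lower bound, if $J(t,\theta)\le Ce^{\gamma t}$ with $\gamma\ge0$, then integration by parts gives $\sigma\ge\theta-\gamma$. Taking growth rates in both versions of (A.7) and letting $\epsilon\to0$, we obtain $x_+=y_+$ on $\mathcal V$.

Suppose $x(v)<0$ and $y(v)<0$. For small $\epsilon$, (A.5) bounds both $u_t(\mathcal O_t)$ and $u_t'(\mathcal O_t)$ away from zero. Then (A.6) gives
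$$t^{-1}\log c(t)\to-\delta^\top v.\tag{A.8}$$
If $\sigma=\sigma'=\infty$, this holds for every $v\in\mathcal V$, contrary to Lemma A.2. So $\sigma$ and $\sigma'$ are finite. Now (A.8) and $\lambda_0'=\lambda_0/c$ give $\sigma'=\sigma-\delta^\top v$, that is, $x(v)=y(v)$. This proves (A.2).

**Step 4: none of the three functions vanishes identically.** By Lemma A.2, $x-y$ is not constant on $\mathcal V$. Suppose $x\equiv0$ there. Then $y\le0$, and $y(v)<0$ for some $v\in\mathcal V$. For small $\epsilon$, (A.5) bounds $u_t'(\mathcal O_t)$ away from zero, so $\lim_{t\to\infty}S(t)>0$.

On the support of $F$ we have $H_t=e^{b^\top a}J(t,\sigma)$. Hence $J(\infty,\sigma)<\infty$, and $u_t(\mathcal O_t)$ is also bounded away from zero. Thus (A.8) holds at $v$, which gives $x(v)=y(v)$, a contradiction. The case $y\equiv0$ is symmetric. ∎

### A.4 Proof of Theorem 3.2

If $\delta\ne0$, Lemma A.3 covers $\mathcal V$ by the zero sets of $x$, $y$ and $x-y$. Each meets the affine hull of $\mathcal V$ in a proper, possibly empty, affine subspace. This contradicts C3.

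So $b'=b$, and $\lambda_0'=\lambda_0$ by Lemma A.1. The last part of that lemma, applied to the scalar covariate $b^\top Z$, identifies the distribution of $(b^\top A,b^\top B)$. ∎

### A.5 Proof of Theorem 3.1

The case $b'=b$ is Lemma A.1. Let $\delta\ne0$. Each of $x$, $y$ and $x-y$ has at most one root, so $\mathcal V$ has two or three points.

**Each slope carries one line.** For large $t$, the map $(a,v)\mapsto a+vt$ is injective on the union of the two supports, because there are finitely many slopes and the intercepts are bounded. Thus (A.1) says that $r_te^{H_t'-H_t}$ is a continuous version of $dF'/dF$. It is therefore independent of $t$ at each point of the support. Differentiating its logarithm shows that along every line of the support,
$$\lambda-\lambda'=\lambda\,(1-1/r)=\kappa+\delta v.\tag{A.9}$$
By analyticity, these statements extend to all $t>0$.

Suppose $(a_1,v)$ and $(a_2,v)$ are distinct support points. Put $\varrho=ce^{\delta vt}$. Subtracting the two instances of (A.9) gives
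$$(e^{ba_1}-e^{ba_2})\,\varrho=e^{b'a_1}-e^{b'a_2}.$$
Since $b\ne b'$, the two differences cannot both vanish, so $\varrho$ is constant. Then (A.9) gives $r=1$ on both lines, which is impossible.

So $F$ and $F'$ are carried by the same two or three lines $z_i=a_i+v_it$. Their surviving masses satisfy $u_i'=r_iu_i$, where $r_i=r_t(z_i(t))$. Since $\lambda'u_i'=\lambda u_i$, the differences
$$k_i=u_i'-u_i=(r_i-1)u_i\tag{A.10}$$
are constant in time. They sum to zero.

**Two lines.** The $k_i$ are nonzero because $r_1\not\equiv r_2$. Label the lines so that $k=k_2=-k_1>0$. Then $k<w_1$, and computing $r_2/r_1$ from (A.10) gives (3.1).

Conversely, assume (3.1). The masses $u_1-k$ and $u_2+k$ are positive and give the same event rates as $u_1$ and $u_2$. By (3.1), their hazards have ratio $e^{b'(z_2-z_1)}$. They therefore define an equivalent setup with coefficient $b'$.

The left side of (3.1) exceeds one and is strictly increasing, so the lines must meet at a negative time. When they do, the equation at $t=0$ determines the labelling and $k$. Its logarithmic derivative is
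$$\lambda_0\Big\{\frac{ke^{bz_2}}{u_2+k}+\frac{ke^{bz_1}}{u_1-k}\Big\}=\delta(v_2-v_1)>0.$$
Together with $\dot u_i=-\lambda_0e^{bz_i}u_i$, this is a smooth differential equation on $\{u_1>k,\ u_2>0\}$. Its solution satisfies (3.1), which keeps it away from the boundary on $[0,\tau]$. So there is exactly one baseline, and it is positive.

**Three lines.** Each alternative in (A.2) occurs once. Number the lines $0,1,2$ in that order. Subtract $z_0$ from every trajectory, and multiply the baselines by $e^{bz_0}$ and $e^{b'z_0}$. This leaves $x$ and $y$ unchanged and makes $z_0=0$. Now $\sigma=\sigma'=:d$, and
$$bv_1=d>b'v_1,\qquad b'v_2=d>bv_2,\qquad(b'v_1)(bv_2)=d^2.$$
These relations force $d>0$, $b'v_1<0$ and $bv_2<0$. In particular, $\delta v_1>d$ and $-\delta v_2>d$.

On line $0$, (A.9) reads $\kappa=\lambda_0-\lambda_0'=\lambda_0(1-1/c)$. Both baselines are integrable because $d>0$, so $c\to c_\infty\in(0,\infty)$. On the other two lines, (A.9) reads
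$$\lambda_0e^{bz_1}(1-1/r_1)=\delta v_1+\kappa,\qquad\lambda_0'e^{b'z_2}(1-r_2)=-\delta v_2-\kappa,\tag{A.11}$$
where $1/r_1$ and $r_2$ are $o(e^{-dt})$.

The first equation gives $\lambda_0\sim C_0e^{-dt}$ with $C_0>0$. Hence $\kappa=\{\kappa_0+o(1)\}e^{-dt}$, where $\kappa_0=C_0(1-1/c_\infty)$. Dividing the two equations in (A.11) and taking logarithms gives
$$\log\frac c{c_\infty}=\Big(\frac1{|\delta v_1|}+\frac1{|\delta v_2|}\Big)\kappa_0e^{-dt}+o(e^{-dt}).$$
On the other hand,
$$\log\frac c{c_\infty}=-\int_t^\infty\kappa=-\frac{\kappa_0}d\,e^{-dt}+o(e^{-dt}).$$
The coefficients of $\kappa_0$ have opposite signs, so $\kappa_0=0$ and $c_\infty=1$. Since $\dot c=\lambda_0(c-1)$, the function $|c-1|$ is nondecreasing. Hence $c\equiv1$.

Now (A.9) gives $\lambda_0(e^{bz_i}-e^{b'z_i})=\delta v_i$ for $i=1,2$. Thus
$$(e^{bz_1}-e^{b'z_1})/v_1=(e^{bz_2}-e^{b'z_2})/v_2.$$
The decaying exponentials must match, so $b'v_1=bv_2=-d$. It follows that $b'=-b$ and $v_2=-v_1$. Matching the growing exponentials gives $a_2=-a_1$.

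Therefore $\lambda_0=d/\sinh s$ with $s=bz_1=d(t+t_0)$. Positivity and integrability require $t_0>0$. Finally, $k_0=0$ and (A.10) give $u_2/u_1=e^{2s}$. This is (b).

Conversely, under (b), integrating the hazards gives $u_+=k/(e^{2s}-1)$ and $u_-=u_++k$ for a constant $k$. Events occur on the two outer lines at the same rate. Reflecting the setup about $z_0$ therefore gives an equivalent setup with coefficient $-b$. ∎

## Appendix B Proof of Theorem 3.3 & 3.4

### B.1 Proof of Theorem 3.3

**Consistency.** Give $\lambda_0$ the weak-$*$ topology and $F$ the weak topology. Then $\Theta_K$ is compact and metrizable. Along a convergent sequence, $H_t(a,v)$ converges pointwise and is equicontinuous, so it converges uniformly. Hence
$$m_{jk}(\Omega)=\int_0^\tau\lambda_0(t)\,t^j\langle z^ke^{bz}\rangle_t\,dt$$
is continuous in $\Omega$.

The criterion of Step 1 tends to zero almost surely at the true setup, and so also at its minimizer. Every limit point of the minimizers therefore has the true moments. These moments determine the law of (1.2), so the limit point equals $\Omega$ by Theorem 3.1.

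**Linearization.** We use the plug-in argument for smooth functionals (Goldstein and Messer, 1992). Write $M_t[\phi]=\langle\lambda\phi\rangle_t$, which is $C^3$ in $t$. Put $\phi_\pm(z)=(e^{\pm\beta z}-1)/\beta$. Substituting $M(t,\pm\beta)=M_t[1]+\beta M_t[\phi_\pm]$ cancels the factor $1/\beta$ in $W_\beta$. Thus
$$\Psi(\beta)=\int G(t,\beta,Y,\dot Y)\,dt,\qquad Y=\big(S,\ M_t[1],\ M_t[z],\ M_t[ze^{-\beta z}],\ M_t[\phi_+],\ M_t[\phi_-]\big).$$
The function $G$ is smooth near the true $Y$ and is affine in $\dot Y$. It does not involve $\dot S$, and it vanishes outside the support of $\psi$.

The kernel estimates of $M_t[\phi]$ and of its time derivative have biases $O(h^3)$ and $O(h^2)$. Bernstein's inequality on a grid bounds their total errors by
$$O_p(n^{-2/5}\log n)\qquad\text{and}\qquad O_p(n^{-1/5}\log n),$$
uniformly in $t\in\operatorname{supp}\psi$ and $|\beta|\le K+1$. The same bounds hold for their $\beta$-derivatives. Also $\hat S-S=O_p(n^{-1/2})$ uniformly.

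Hence $\hat\Psi\to\Psi$ in $C^1[-K-1,K+1]$, in probability. By C6, with probability tending to one, $\hat\Psi$ has exactly one zero in a fixed neighbourhood of $b$. This zero converges to $b$, and it is the one nearest to $\check b$.

Expand $G$ at $\beta=b$. Since $G$ is affine in $\dot Y$, no square of the derivative error appears, and the remainder is $O_p(n^{-3/5}\log^2n)$. Integration by parts gives
$$\hat\Psi(b)=\int g(t)^\top\{\hat Y(t)-Y(t)\}\,dt+o_p(n^{-1/2}),\qquad g=\partial_YG-\frac d{dt}\partial_{\dot Y}G.$$
The function $g=(g_0,\dots,g_5)$ is continuous with compact support in $(0,\tau)$.

Let $\phi_1,\dots,\phi_5$ be the five test functions in $Y$, and put
$$\chi=\int g_0(t)I(T>t)\,dt+\Delta\sum_{j=1}^5g_j(T)\phi_j(Z_T).$$
The integral $\int g^\top\hat Y$ is the sample mean of $\chi$, with $g_1,\dots,g_5$ replaced by their kernel smoothings. These smoothings converge uniformly, and the bias is $O(h^3)=o(n^{-1/2})$. Therefore
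$$\sqrt n(\hat b-b)=-\frac1{\partial_\beta\Psi(b)}\,\frac1{\sqrt n}\sum_{i=1}^n(\chi_i-\mathrm E\chi)+o_p(1).$$

Finally, (2.1) gives $\Lambda_0(t)=\mathrm E\{I(T\le t)e^{-bZ_T}/S(T)\}$, and $S(\tau)>0$. Expand $e^{-\hat bZ_{T_i}}$ about $b$. The leading term is an integral of $1/\hat S$ against a weighted empirical distribution function. The delta method for the Nelson–Aalen map (van der Vaart, 1998, Section 20.3) and Donsker's theorem give the joint limit. ∎

### B.2 Proof of Theorem 3.4

**(i)** Put $m=\langle z\rangle/S$ and $\bar v=\langle v\rangle/S$. Since $X_\beta=S\langle ze^{(b-\beta)z}\rangle/\langle e^{(b-\beta)z}\rangle$, we have $\partial_\beta X_\beta|_{\beta=b}=-\langle(z-m)^2\rangle$. The time derivatives in $W_\beta$ enter only through
$$M(t,0)\,\frac d{dt}\log\frac{\langle e^{bz}\rangle}{\langle e^{(b-\beta)z}\rangle},$$
which does not contain $\dot\lambda_0$. Applying (2.2) twice to $\langle(z-m)^2\rangle$ therefore gives
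$$\Gamma=\dot\lambda_0\langle e^{bz}(z-m)^2\rangle-2\langle(v-\bar v)^2\rangle+\lambda_0P_1+\lambda_0^2P_2,$$
where $P_1$ and $P_2$ are smooth functions of $(t,H_t)$.

The coefficient of $\dot\lambda_0$ is positive. Hence $\Gamma\equiv0$ is a locally Lipschitz differential equation for $(\lambda_0,H)$, and its solution is determined by $\lambda_0(0)$. If the baseline is multiplied by a constant tending to zero, then $\Gamma\to-2\operatorname{Var}(B)<0$ uniformly.

**(ii)** The likelihood ratio of the complete data, relative to $\epsilon=0$, is
$$\{1+\epsilon(B-A)\}\exp\Big\{\epsilon\Delta Z_T-\int_0^{T\wedge\tau}\lambda_*(s)\big(e^{\epsilon Z(s)}-1\big)ds\Big\}.$$
Its first three $\epsilon$-derivatives are uniformly bounded near zero. The likelihood ratio $R_\epsilon$ of one observation is its conditional expectation given that observation.

At $\epsilon=0$, $T$ is independent of $(A,B)$. Rotational symmetry gives $\mathrm E\{(A,B)\mid Z(t)=z\}=(1,t)\,z/(1+t^2)$. The score of a censored observation is therefore zero, and the score of an event at $(t,z)$ is
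$$\frac z{1+t^2}\Big\{t+t^2-\int_0^t\lambda_*(s)(1+st)\,ds\Big\}.$$

The integral vanishes at $t=0$ and has derivative one there. Its second derivative is
$$(1+t^2)^{-1/2}\frac d{dt}\{(1+t^2)^{3/2}\lambda_*(t)\}=2.$$
So it equals $t+t^2$, and the score vanishes identically.

The second-order terms of $R_\epsilon$ and $R_{-\epsilon}$ agree, so $R_\epsilon-R_{-\epsilon}=O(|\epsilon|^3)$ uniformly. Both ratios tend uniformly to one. The squared Hellinger distance between the two samples is thus $O(n\epsilon^6)$, which tends to zero. ∎
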